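# A classification of the rational two-step Newton methods with unbounded immediate basins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the rational, affinely invariant two-step methods that use a function and its first derivative at two points and are regular and locally convergent at simple roots. We determine which of them have an unbounded immediate basin at every simple root of every complex polynomial. They are the relaxed Newton methods and their second iterates. Thus the fourth-order two-step Newton method is the only method of order at least three in this class that keeps Newton's unbounded convergence domains. Every other member of order at least three, including the methods of Traub, Ostrowski, King and Jarratt, has a bounded immediate basin for an open set of polynomials of some degree.

**AMS Subject Classification.** 65H05, 65H04, 37F10, 30E10.

**Key Words.** Two-step Newton method, convergence domain, immediate basin, order of convergence, polynomial approximation.

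## 1 Introduction

This paper is about the set of starting points from which an iterative method finds a solution of

$$F(x)=0,\tag{1.1}$$

where $F$ is a differentiable map between Banach spaces. The reference method is Newton's,

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1.2}$$

Its order can be raised by adding a second step. Two basic ways of doing so are

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n)\tag{1.3}$$

and Traub's method [13]

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n),\tag{1.4}$$

of orders four and three. Argyros and Magreñán [1] gave local and semilocal criteria for both. They were motivated by the common experience that higher order comes with a smaller convergence domain. Such criteria only exhibit points of the domain, so they cannot show that the domain itself has shrunk. We settle a precise form of this question when $F=p$ is a complex polynomial.

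The *immediate basin* of a root is the connected component containing that root of the set of starting points that converge to it. For Newton's method, and hence for (1.3), it is always unbounded [11]. The universal starting sets of Hubbard, Schleicher and Sutherland [7] rest on this fact.

Other methods have been studied one at a time. Canela, Evdoridou, Garijo and Jarque [2] conjectured that the immediate basins of (1.4) are always simply connected and unbounded, and proved this for quadratics and for $z^d-c$; see also [4]. Canela, Garijo and Jarque [3] proved it for $z(z^d-1)$, and showed that Halley's method has a bounded immediate basin for these polynomials when $d\ge5$. Chebyshev's method is studied in [9].

We treat all methods of the form $z\mapsto T_p(z)$, where

$$y=N_p(z)=z-a\frac{p(z)}{p'(z)},\qquad T_p(z)=z-\frac{p(z)}{p'(z)}\,H\!\left(\frac{p(y)}{p(z)},\frac{p'(y)}{p'(z)}\right).\tag{1.5}$$

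Here $a\in\mathbb C\setminus\{0\}$ and the rational function $H(\theta,\sigma)$ are independent of $p$. By homogeneity, this is the general rational two-step rule that uses $p$ and $p'$ at two points and is invariant under $p\mapsto cp$ and affine changes of variable. We always assume that

$$H\text{ is holomorphic at }(1-a,1)\quad\text{and}\quad|1-H(1-a,1)|<1.\tag{1.6}$$

Simple roots are then attracting fixed points of $T_p$, with multiplier $1-H(1-a,1)$.

Our main result is Theorem 5.1. *Under (1.6), the immediate basins of all simple roots of all polynomials are unbounded if and only if*

$$H\text{ is constant}\qquad\text{or}\qquad H(\theta,\sigma)=a\left(1+\frac\theta\sigma\right).\tag{1.7}$$

These are a relaxed Newton step and the same step taken twice. Only (1.3) among them has order greater than two. If (1.7) fails and $|1-a|\le1$, an immediate basin can even be arbitrarily close to a disc (Corollary 4.2). A convergence ball can then be almost the whole immediate basin.

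For the proof we surround the root by a curve that $T_p$ maps outside the enclosed region. We arrange that $N_p$ already maps the curve outside this region, except where the image crosses some thin filaments. Outside the region, $p(y)$ and $p'(y)$ can be prescribed so as to steer $T_p$. At a crossing, the filament must contain $z$, $N_p(z)$ and $N_p(N_p(z))$, but it can be bent to miss other points. This is the origin of the exceptions (1.7).

Rotational symmetry was used in [3]. The device of attaching arcs to a domain and thickening them after approximation is borrowed from complex geometry [6].

Section 2 contains auxiliary lemmas, and Section 3 constructs the enclosing curve. Sections 4 and 5 give the results for methods (1.5) and (1.3), and Section 6 gives examples.

## 2 Auxiliary results for two-step method (1.5)

Put $G(\theta,\lambda)=a^{-1}H(\theta,-\lambda\theta/a)$. For a holomorphic function $f$ and $y=N_f(z)$, formula (1.5) becomes

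$$T_f(z)=z+(y-z)G(\theta,\lambda),\qquad\theta=\frac{f(y)}{f(z)},\qquad\lambda=(y-z)\frac{f'(y)}{f(y)}.\tag{2.1}$$

Condition (1.7) fails exactly when

$$G\text{ is nonconstant}\quad\text{and}\quad G\not\equiv1-a/\lambda.\tag{2.2}$$

Let $\mathcal O\subset\mathbb C^2$ be the set where $\theta$, $\lambda$ and the numerator and denominator of $G$ are all nonzero. It is open, dense and connected. We say that $f$ *expels* $z$ from a set $S$ if $(\theta,\lambda)\in\mathcal O$ and $T_f(z)\notin S$. The open unit disc is $\mathbb D$.

**Lemma 2.1** *Let $\alpha$ be an attracting fixed point of a rational map $T$. Let $W\ni\alpha$ be a bounded open set with $T(\partial W)\cap W=\emptyset$. Then $W$ contains the immediate basin of $\alpha$.*

**Proof.** Take a small disc $B_0\subset W$ about $\alpha$ on which $T$ contracts. Let $B_k$ be the component of $T^{-k}(B_0)$ containing $\alpha$. These sets exhaust the immediate basin, and $T(B_{k+1})\subset B_k$. If $B_k\subset W$, then $B_{k+1}$ misses $\partial W$, so $B_{k+1}\subset W$. ∎

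Call a compact set $E$ *regular* if it is a finite union of piecewise smooth arcs and closed piecewise smooth Jordan domains, and any $x,x'\in E$ are joined in $E$ by a path of length $O(|x-x'|)$. Let $C^r(E)$ consist of the functions that are holomorphic in the interior and have $r$ continuous derivatives with respect to $z$ on $E$. On arcs, derivatives are taken along the arc.

**Lemma 2.2** *Let $E$ be regular.*

*(a) If $\mathbb C\setminus E$ is connected, polynomials are dense in $C^r(E)$. The approximants can match the derivatives of orders $0,\dots,r$ at finitely many points.*

*(b) If $F\in C^1(E)$ is injective and $F'$ has no zero, every $C^1$-close function has the same properties. If such a function is holomorphic near $E$, it is injective on a neighborhood of $E$.*

**Proof.** Mergelyan's theorem [12, Theorem 20.5] concerns compact sets with connected complement. On such a set, every continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply it to the $r$th derivative, integrate, and add a small Hermite interpolation polynomial. This gives (a).

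For (b), regularity and compactness give $|F(x)-F(x')|\ge c|x-x'|$ with $c>0$. Such an inequality survives $C^1$-small perturbations. The last assertion follows from local injectivity and compactness. ∎

The next lemma is an elementary form of holonomic approximation [5].

**Lemma 2.3** *Let $y:[0,1]\to\mathbb C$ be a piecewise smooth simple arc, and let $\Omega\supset y((0,1))$ be open. Let $\varphi,\psi:[0,1]\to\mathbb C$ be continuous, and let $\delta>0$. There is a smooth simple arc $\tilde y$, with interior in $\Omega$ and running along $y$ near its ends, and a $C^1$ function $F$ on it, such that*

$$|\tilde y-y|+|F\circ\tilde y-\varphi|+|F'\circ\tilde y-\psi|<\delta$$

*on $[0,1]$, and the left side vanishes at $0$ and $1$.*

**Proof.** Approximate $y,\varphi,\psi$ by smooth functions $y_1,\varphi_1,\psi_1$ that have the same end values and are constant near $0$ and $1$. Replace short pieces of $y$ by long thin meanders. This gives a simple arc $\tilde y$ arbitrarily close to $y$, with $\min|\tilde y'|$ arbitrarily large. Set $F(\tilde y)=\varphi_1+\psi_1(\tilde y-y_1)$. Then

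$$F'(\tilde y)=\psi_1+\frac{\varphi_1'-\psi_1y_1'+\psi_1'(\tilde y-y_1)}{\tilde y'}.$$

The numerator stays bounded and vanishes near the ends. ∎

**Lemma 2.4** *There are $\gamma\ne0$, integers $m,j$ and a positive integer $M_0$ with the following property. If $|\lambda|$ is large and $|\theta|\ge|\lambda|^{M_0}$, then $(\theta,\lambda)\in\mathcal O$ and*

$$G(\theta,\lambda)=\gamma\,\theta^m\lambda^j\bigl(1+O(1/|\lambda|)\bigr).$$

**Proof.** In the numerator and the denominator, select the highest power of $\theta$ and then the highest power of $\lambda$ in its coefficient. These terms dominate when $M_0$ exceeds the degrees in $\lambda$. ∎

## 3 Enclosing curves for two-step method (1.5)

In this section we assume (2.2). We first choose the shape of a filament.

**Lemma 3.1** *There is a smooth simple arc $\kappa:[-2,-1]\to\{|z|<2\}$, with nonvanishing derivative, such that:*

*(a) $\kappa(-2)=0$, $\kappa'(-2)>0$, and $\operatorname{Re}\kappa(t)>0$ for $t>-2$.*

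*(b) The arc meets the unit circle only at $t_*=-3/2$, and crosses it transversally.*

*(c) With $y_*=\kappa(t_*)$, $z_*=\kappa(-1)$ and*

$$\theta_*=\exp\Bigl(-a\int_{t_*}^{-1}\frac{\kappa'(t)\,dt}{\kappa(t)-t}\Bigr),\qquad\lambda_*=a\,\frac{y_*-z_*}{y_*-t_*},$$

*we have $(\theta_*,\lambda_*)\in\mathcal O$. The point $T_*=z_*+(y_*-z_*)G(\theta_*,\lambda_*)$ lies neither on $\kappa$ nor on $(-\infty,0]$.*

**Proof.** **Case 1.** $G=1-\mu a/\lambda$ for a constant $\mu$.

By (2.2), $\mu\ne0,1$. Here $T_*=(1-\mu)y_*+\mu t_*$. Since $\mu\ne1$, we can choose $y_*$ on the right half of the unit circle so that $T_*\notin(-\infty,0]$. Since $\mu\neq0$, we have $T_*\ne y_*$. Draw $\kappa$ through $y_*$, satisfying (a) and (b) and avoiding $T_*$. Then $T_*\ne z_*$, so $G(\theta_*,\lambda_*)\ne0$, and (c) holds.

**Case 2.** $G$ is not of this form.

For fixed $y_*$, the point $T_*$ is then a nonconstant rational function of $(z_*,\theta_*)$. Start with any arc satisfying (a) and (b). Given $t_1\in(t_*,-1)$, consider $\kappa+c_1\chi_1+c_2\chi_2$ for small $c_1,c_2\in\mathbb C$. Here $\chi_1,\chi_2$ are smooth and supported in $(t_1,-1]$, $\chi_1(-1)=1$, and $\chi_2$ is a narrow nonnegative bump vanishing at $-1$. At $c_1=c_2=0$ we have

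$$\frac{\partial z_*}{\partial c_1}=1,\qquad\frac{\partial z_*}{\partial c_2}=0,\qquad\frac{\partial\log\theta_*}{\partial c_2}=a\int\frac{\chi_2\,dt}{(\kappa-t)^2}\ne0.$$

Thus $(c_1,c_2)\mapsto(z_*,\theta_*)$ is locally biholomorphic.

A first perturbation gives $(\theta_*,\lambda_*)\in\mathcal O$, and hence $T_*\ne z_*$. Now take $t_1$ so close to $-1$ that $T_*\notin\kappa([t_1,-1])$. By the open mapping theorem, a second small perturbation moves $T_*$ off the nowhere dense set $(-\infty,0]\cup\kappa([-2,t_1])$. ∎

Next we thicken the filament. The function $v(x)=2-x^{-2}$ maps the right half-plane conformally onto $\mathbb C\setminus[2,\infty)$. Put

$$B=\{|x|\le\tfrac12,\ \operatorname{Re}x\ge0\},\quad\Delta=[-\tfrac i2,\tfrac i2],\quad I=v^{-1}([-2,-1]),\quad B'=v^{-1}(\overline{\mathbb D}).$$

For small $\delta>0$, define the closed Jordan domain

$$X=B\cup B'\cup v^{-1}\{-3\le\operatorname{Re}y\le0,\ |\operatorname{Im}y|\le\delta\}.$$

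The set $v(\partial X\setminus\{0\})$ consists of:

- the ray $[6,\infty)$, covered twice;
- the circles $|y-2|=4$ and $|y|=1$, with short arcs about $-2$ and $-1$ removed;
- two horizontal segments joining these circles.

In particular, it misses $(-\infty,0]$.

**Lemma 3.2** *There are $\delta>0$ and a polynomial $P$ such that:*

*(a) On $X$, $P$ is injective, $P'\ne0$, $P\ne v$ and $|P|<2$. Also $P(0)=0$, $0<P'<1$ on $\Delta$, $|P|<1$ on $B$, and $\operatorname{Re}P>0$ on $X\setminus\Delta$.*

*(b) $P(X)$ meets the unit circle in one arc $J$. The curve $P(\partial X)$ meets the circle only at the ends of $J$, transversally.*

*(c) If $x,x'\in X$ and $v(x)=P(x')\in J$, then the pair*

$$\theta=\exp\Bigl(-a\int_{x'}^x\frac{dP}{P-v}\Bigr),\qquad\lambda=a\,\frac{v(x)-P(x)}{P(x')-v(x')}\tag{3.1}$$

*lies in $\mathcal O$, and*

$$P(x)+(v(x)-P(x))\,G(\theta,\lambda)\notin(-\infty,0]\cup P(X).\tag{3.2}$$

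**Proof.** On $E=B\cup I\cup B'$, let $F_0$ equal $0$ on $B$, $\kappa\circ v$ on $I$, and $z_*$ on $B'$. For small $r>0$, define $F_r$ to be

$$rx\ \text{ on }B,\qquad\tfrac r2+\kappa\circ v_r\ \text{ on }I,\qquad\tfrac r2+z_*+r\kappa'(-1)(v+1)\ \text{ on }B'.$$

Here $v_r:I\to[-2,-1]$ is a diffeomorphism that equals $v$ except in shrinking neighborhoods of the ends, where it is adjusted to make $F_r$ of class $C^1$. Then $F_r$ is injective, $F_r'\ne0$, and $F_r\to F_0$ uniformly.

Extend $F_r$ by the symmetry $F_r(-\bar x)=-\overline{F_r(x)}$. Approximate it in $C^1$ by a polynomial $P$ with $P(0)=0$. By averaging, we may assume that $P$ has the same symmetry. By Lemma 2.2, $P$ is injective near the symmetrized set. It therefore takes imaginary values there only on the imaginary axis. Since $F_0\ne v$ on $E$, (a) follows for small $\delta$.

The arc $P(I)$ crosses the unit circle once, transversally, while $P(B)$ and $P(B')$ miss the circle. This gives (b) for small $\delta$.

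Finally, $dP/(P-v)=d\log(P-v)+dv/(P-v)$, so the integral in (3.1) is continuous under uniform convergence of $P$. Let $r$, the approximation error and $\delta$ be chosen successively small. Then the pair (3.1) tends to $(\theta_*,\lambda_*)$, the point in (3.2) tends to $T_*$, and $P(X)$ shrinks to the arc $\kappa$. Lemma 3.1(c) gives (c). ∎

We now attach many small copies of $P(X)$ to a disc. From here on, $b=|a|/2$ and $0<\varepsilon<\min(1,b/2)$.

**Lemma 3.3** *There are an integer $n\geq2$, a Jordan domain $V$ with regular boundary $\Gamma$, and a function $f$ holomorphic near $\overline V$, such that $\mathbb D\subset V$, $\overline V\subset(1+\varepsilon)\mathbb D$ and:*

*(a) The only zero of $f$ in $\overline V$ is a simple zero at $0$, and $|f(z)-z|<\varepsilon$ for $|z|\le1-\varepsilon$. Rotation through $2\pi/n$ preserves $V$ and commutes with $N_f$.*

*(b) On $\Gamma$, $N_f$ is finite and injective, with $N_f'\ne0$. The curve $C=N_f(\Gamma)$ lies in $|y|>1$ and has the same winding number about $0$ as $\Gamma$.*

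*(c) $C$ meets $\Gamma$ at exactly $2n$ points, transversally. Every $z\in\Gamma$ with $N_f(z)\in\overline V$ is expelled from $\overline V$ by $f$.*

*(d) $\Gamma$ is tangent to the unit circle at a point $z_1$. The ray $\{tz_1:t>1\}$ misses $\overline V$, and $|N_f(z_1)|=\max_C|y|>1+b$.*

**Proof.** Fix a large constant $L$, depending on $a$, $P$ and the points (3.2), and let $n\to\infty$. Put

$$\nu=nL,\qquad s=\sqrt{\nu b}\,x,\qquad\tau=\frac L{\log\sqrt{\nu b}},\qquad\zeta=\Bigl(1+\frac b{1-s^2}\Bigr)e^{(2-P(x))/\nu}.$$

By Hurwitz's theorem, $\zeta=1-a$ at a point $s_n$ tending to the root of $s^2=1+b/a$ with positive real part. Define, modulo $2\pi iL$,

$$\xi=L\log\frac{s-s_n}{s+\bar s_n}+\tau\log(1+s)+P(x),\qquad\eta=\xi+\nu\log\zeta.$$

The function $w=e^{\xi/L}$ is holomorphic near $X$ and vanishes only where $s=s_n$. We shall set $z^n=w$ and $N_f(z)=z\zeta$. Then $\xi=\nu\log z$ and $\eta=\nu\log N_f(z)$.

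*Limits.* With principal logarithms, uniformly near each point of $X\setminus\{0\}$,

$$\xi-L\to P,\qquad\eta-L\to v.\tag{3.3}$$

Suppose instead that $x\to0$ in $X$ as $n\to\infty$. Treating bounded and unbounded $s$ separately, we see that $\xi-L$ approaches

$$\{\operatorname{Re}y\le-L\}\cup[-L,0]\pmod{2\pi iL}.\tag{3.4}$$

If also $x\in\Delta$, then $\operatorname{Re}\eta\to+\infty$.

*The segment $\Delta$.* Write $s=i\rho$, where $\rho^2\le\nu b/4$. Then

$$\operatorname{Re}\xi=\frac\tau2\log(1+\rho^2),\qquad\operatorname{Re}\eta=\operatorname{Re}\xi+2+\nu\log\Bigl(1+\frac b{1+\rho^2}\Bigr).$$

With respect to $\rho^2$, the first has positive derivative. The second has negative derivative for large $n$, since $\tau\to0$. Moreover,

$$\operatorname{Im}\eta=L\phi(\rho)+\tau\arctan\rho,\qquad\operatorname{Im}\xi=\operatorname{Im}\eta+\operatorname{Im}P(x),$$

where

$$\phi(\rho)=\pi-2\arctan\frac{\rho-\operatorname{Im}s_n}{\operatorname{Re}s_n}$$

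decreases from $2\pi$ to $0$.

We have $|\phi(\rho)-\phi(0)|\ge c\min(|\rho|,1)$, with $c>0$ depending only on $a$. The terms $\tau\arctan\rho$ and $\operatorname{Im}P$ have the sign of $\rho$ and modulus at most $\min(|\rho|,1)$. Take $cL>3$. Then both imaginary parts lie in

$$(0,L\phi(0))\ \text{ for }\rho>0,\qquad(L\phi(0),2\pi L)\ \text{ for }\rho<0,\tag{3.5}$$

and have nonzero derivative at $\rho=0$. So $e^{\xi/L}$ and $e^{\eta/L}$ are injective on $\Delta$, with nonzero derivatives.

*Injectivity on $\partial X$.* Suppose one of these two functions identifies distinct boundary points for infinitely many $n$. One point of each pair is off $\Delta$. Pass to limits $x$ and $x'\ne0$. By (3.4) and the sentence after it, $x\neq0$.

Now (3.3) gives $P(x)=P(x')$ or $v(x)=v(x')$, respectively. Local injectivity excludes $x=x'$. The only remaining case is $\{x,x'\}=\{\pm i/2\}$, for $\eta$. But with principal logarithms,

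$$\eta=L\log\frac{s-s_n}{s+\bar s_n}+\tau\log(1+s)+2+\nu\log\Bigl(1+\frac b{1-s^2}\Bigr).$$

Term by term, this gives $\operatorname{Im}\eta>0$ on $X$ near $i/2$, and $\operatorname{Im}\eta<0$ near $-i/2$. This excludes the remaining case.

Thus $w$ is injective on $\partial X$, and hence on $X$ by the argument principle. Also $w'\ne0$ on $X$. Put $\overline V=\{z:z^n\in w(X)\}$. On $\partial X$ we have $0\le\operatorname{Re}\xi\le L+3$, which gives the two inclusions.

*The function $f$.* We claim that $\zeta\ne1$ on $X$. Off $B$, this follows from (3.3) and $P\ne v$. On $B$, it follows from

$$\Bigl|\frac b{1-s^2}\Bigr|\ge\frac{4-o(1)}\nu,\qquad|e^{(P-2)/\nu}-1|\le\frac{3+o(1)}\nu.$$

Regard $\zeta$ as a meromorphic function of $z$, with $\zeta(0)=1-a$, and define

$$f(z)=z\exp\int_0^z\Bigl(\frac a{1-\zeta(t)}-1\Bigr)\frac{dt}t.$$

Then $f$ is holomorphic near $\overline V$, and $N_f(z)=z\zeta$. Since $|z|^n\ge|(s-s_n)/(s+\bar s_n)|$, we have $\zeta\to1-a$ locally uniformly in $\mathbb D$. This proves (a).

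Part (b) follows from the injectivity of $N_f(z)^n=e^{\eta/L}$ and from the relations $\eta'\ne0$, $\operatorname{Re}\eta>0$ and $\operatorname{Re}\zeta>0$ on $\partial X$. For (d), take $z_1$ corresponding to $\rho=0$, and use (3.3), (3.5) and the formulas for the real parts.

*The crossings.* By (3.3) and (3.4), a coincidence $\eta(x)\equiv\xi(x')$ with $x\in\partial X$ and $x'\in X$ can occur only near pairs with $v(x)=P(x')\in J$. There the convergence is in $C^1$. Lemma 3.2(b) therefore gives two transversal crossings in the $w$-plane, and $2n$ in the $z$-plane.

At such a coincidence, $\nu(1-\zeta)\to P-v$ and $d\log f\to a\,dP/(P-v)$. Hence the quantities $\theta,\lambda$ in (2.1) tend to (3.1), and $\nu\log T_f(z)-L$ tends to the point (3.2). For large $L$, that point avoids (3.4) and $P(X)+2\pi iL\mathbb Z$. This proves (c). ∎

The curve $C$ encloses regions outside $V$, so values on it cannot be prescribed freely. We open it at infinity.

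**Lemma 3.4** *There are a polynomial $g$, a piecewise smooth Jordan domain $U\supset\mathbb D$ with $\overline U\subset(1+\varepsilon)\mathbb D$, points $c_1,\dots,c_n\in\partial U$ and $\phi_0\in(0,1/10)$ with the following properties. Write $z_k=c_k/|c_k|$, and let $\gamma$ be as in Lemma 2.4.*

*(a) The only zero of $g$ in $\overline U$ is a simple zero at $0$, and $|g(z)-z|<\varepsilon$ for $|z|\le1-\varepsilon$.*

*(b) $(c_k-z)N_g(z)\to z_k^2/\gamma$ as $z\to c_k$. On the rest of $\partial U$, $N_g$ is finite and injective, with $N_g'\ne0$.*

*(c) Every $z\in\partial U$ with $N_g(z)\in\overline U$ is expelled from $\overline U$ by $g$. The rest of $N_g(\partial U)\cap\mathbb C$ consists of $2n$ disjoint simple curves $C_\ell$. Each leaves $\overline U$ transversally and ends in a ray $\{te_\ell:t\ge t_\ell\}$, where $e_\ell$ is a root of unity.*

*(d) For the two curves that correspond to the two sides of $c_k$, the angles $\beta_\ell=\arg(\gamma e_\ell/z_k)$ have opposite signs, and $0<|\beta_\ell|<\phi_0/2$.*

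*(e) The cone $\Sigma_k=\{c_k+tz_ke^{i\phi}:t\ge0,\ |\phi|\le\phi_0\}$ meets $\overline U$ only at $c_k$.*

**Proof.** Let $z_1,\dots,z_n$ be the rotations of the point in Lemma 3.3(d). Attach short outward radial segments $[z_k,c_k]$ of equal length. They should lie in $(1+\varepsilon)\mathbb D$ and avoid both $C$ and the values $T_f(z)$ in Lemma 3.3(c). For small $\phi_0$, the cone $\Sigma_k$ meets $E=\overline V\cup\bigcup_i[z_i,c_i]$ only at $c_k$.

By Lemma 3.3(b) and (d), $N_f$ sends the outward radial direction at $z_1$ to the outward radial direction at $N_f(z_1)$. Extend $N_f$ along $[z_1,c_1)$ as a $C^1$ function whose modulus has positive derivative and which equals $z_1^2/(\gamma(c_1-z))$ near $c_1$. Extend it to the other segments by rotation. The new image curves are disjoint from one another and meet $C$ only at their initial points.

The equation $f'/f=a/(z-N_f)$ extends $f$ to a function in $C^2(E)$. Approximate it by a polynomial $g$, matching derivatives through order two at $0$ and at each $c_k$. On $\Gamma$ and the segments, $N_g$ is then $C^1$-close to $N_f$ away from the $c_k$, and $1/N_g$ is $C^1$-close to $1/N_f$ near them. Thus Lemma 3.3(c) remains valid for $g$.

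Thin wedges about the segments, with vertices $c_k$, are mapped by $N_g$ into disjoint sectors near infinity. Together with Lemma 2.2(b), this shows that $N_g$ is injective on an open set containing $\Gamma$, the half-open segments and the interiors of small such wedges.

Within this set, replace a tiny arc of $\Gamma$ about $z_k$ by two arcs running to $c_k$ on opposite sides of the segment. Near $c_k$, take these arcs to be preimages of rays as in (c) and (d). This is possible because roots of unity are dense in the circle. Let $U$ be bounded by the resulting curve.

Each of the $n$ arcs of $C\setminus\overline V$ contains one point $N_f(z_k)$, so each has now been opened into two curves. If the added spikes are thin enough, (a)–(e) hold. ∎

## 4 Convergence domains of two-step method (1.5)

**Theorem 4.1** *Suppose that (1.6) holds and (1.7) fails. For each $\varepsilon\in(0,1)$ there is a polynomial $p$ with a simple root at $0$ such that*

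$$|p(z)-z|<\varepsilon\quad\text{for }|z|\le1-\varepsilon,$$

*and the immediate basin of $0$ under $T_p$ lies in $(1+\varepsilon)\mathbb D$. The same inclusion holds, at the corresponding root, for all sufficiently close polynomials of the same degree.*

**Proof.** We may assume that $\varepsilon$ is small and apply Lemma 3.4.

**Step 1: constants.** Choose a closed smooth Jordan domain $D$ containing $\overline U$ in its interior. Take it so close to $\overline U$ that each $C_\ell$ leaves $D$ once, transversally, and that $g$ expels from $\overline U$ every $z\in\partial U$ with $N_g(z)\in D$.

Let $\beta=\min|\beta_\ell|$, and let $Z_k$ be the branch of $N_g^{-1}$ with $Z_k(\infty)=c_k$. Fix a large $R_0$ such that, for $|y|\ge R_0$, the curves $C_\ell$ are rays, $Z_k(y)$ lies in the interior of $D$, and

$$Z_k(y)-Z_k(\infty)=-\frac{z_k^2}{\gamma y}(1+r_1),\qquad Z_k'(y)=\frac{z_k^2}{\gamma y^2}(1+r_2),\qquad|r_i|<\frac\beta{10}.\tag{4.1}$$

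These estimates persist for functions sufficiently close to $g$ on $D$.

By Lemma 2.4, choose an integer $M\ge M_0$ such that the conditions

$$|\lambda|\ge M/4,\qquad|\theta|\ge|\lambda|^{M_0}\tag{4.2}$$

imply $(\theta,\lambda)\in\mathcal O$ and $|\arg(G/(\gamma\theta^m\lambda^j))|<\beta/10$. Put $A=4(2M)^{M_0}$. For a curve $C_\ell$ belonging to $c_k$, define

$$g_\ell(y)=A\,g(c_k)\Bigl(1-\frac y{Re_\ell}\Bigr)^{-M}.$$

The remaining choices are made in this order: a large $R$, a small tolerance in Lemma 2.3, a close polynomial approximation $Q$, and a large integer $K$.

**Step 2: target values.** For $y\in C_\ell$, let $z=z(y)\in\partial U$ be its preimage. We assign a continuous pair $(\theta,\lambda)\in\mathcal O$ along $C_\ell$, from its exit point from $D$ to $Re_\ell/2$, so that

$$z+(y-z)G(\theta,\lambda)\notin\overline U.\tag{4.3}$$

At the exit point, the pair is to be that of $g$. On $[Re_\ell/4,Re_\ell/2]$, it is to be obtained from (2.1) by using $g$ at $z$ and $g_\ell$ at $y$.

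First freeze $(z,y)$ at the exit point. Take a complex line through the initial pair on which $G$ is nonconstant. On this line, the expression in (4.3) is a nonconstant rational function. Each component of the preimage of $\widehat{\mathbb C}\setminus\overline U$ maps onto that connected set, and only finitely many points of the line are outside $\mathcal O$. We can therefore move within $\mathcal O$, keeping (4.3), to a pair with $|G|$ as large as we wish. By openness, this move can be made along a short initial piece of $C_\ell$.

Next keep the pair constant. Since $|y-z|$ is bounded below on $C_\ell$, (4.3) persists if $|G|$ was taken large enough.

As $R\to\infty$, the pairs required on the last segment converge to the arc

$$\bigl(A(1-t)^{-M},\ Mt/(1-t)\bigr),\qquad\tfrac14\le t\le\tfrac12,$$

which lies in $\mathcal O$ by (4.2). Join our constant pair to the start of this arc by a fixed path in $\mathcal O$. Near this path and the arc, $|G|$ is bounded below. For large $R$, we may traverse the path where $R/8\le|y|\le R/4$, adjusting its end slightly. Then (4.3) holds up to $Re_\ell/2$, because $|y-z|$ is large.

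**Step 3: the polynomial.** Apply Lemma 2.3 to the part of $C_\ell$ between $\partial D$ and $Re_\ell/4$, with

$$\varphi=\theta\,g(z),\qquad\psi=\frac{\lambda\varphi}{y-z}.$$

We obtain disjoint arcs $\widetilde C_\ell$, each carrying a $C^1$ function. The set

$$E=D\cup\bigcup_\ell\Bigl(\widetilde C_\ell\cup[Re_\ell/4,\,2Re_\ell]\Bigr)$$

is regular and has connected complement. Let $F$ equal $g$ on $D$, these functions on the arcs $\widetilde C_\ell$, and $g_\ell$ on the segments.

With $\Pi(y)=\prod_\ell(1-y/(Re_\ell))$, we have $\Pi^MF\in C^1(E)$. Approximate this function in $C^1(E)$ by a polynomial $Q$ with $Q(0)=0$. After moving its other roots slightly, we may assume that $Q$ has no zero on the rays $\{te_\ell:t\ge R/4\}$. For large $K$ with $e_\ell^K=1$ for all $\ell$, set

$$p(y)=Q(y)\left(\frac{1-(y/R)^K}{\Pi(y)}\right)^M.\tag{4.4}$$

This is a polynomial. It is as close to $F$ as we wish, in $C^1$, on $E\cap\{|y|\le R/2\}$. In particular, it has a simple root at $0$ and satisfies the stated approximation. From now on, $Z_k$ denotes the inverse branch of $N_p$.

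**Step 4: the unbounded parts.** Write

$$p(y)=A\,g(c_k)\,q(y)\,S\Bigl(\frac y{Re_\ell}\Bigr)^M,\qquad S(t)=1+t+\dots+t^{K-1}.$$

The rational function $q=Q/(\Pi^Mg_\ell)$ is independent of $K$. It has no zero or pole on the ray, and it is $C^1$-close to $1$ on $[Re_\ell/4,2Re_\ell]$.

Let $\vartheta(t)=0$ for $t\le2$. For $t\ge2$, let $\vartheta(t)$ be the continuous change in $\arg q(Re_\ell t)$ from $2$ to $t$. Both $\vartheta$ and $t\vartheta'$ are bounded. Define the *tail*

$$y(t)=Re_\ell\,t\,e^{-i\vartheta(t)/(KM)},\qquad z(t)=Z_k(y(t)),\qquad t\ge\tfrac14.$$

We estimate the pair $(\theta,\lambda)$ of $p$ at $z(t)$ for $t\ge1/2$. The factors $p(z)/g(c_k)$ and $1-z/y$ are as close to $1$ as we wish.

For $1/2\le t\le2$,

$$\frac12\le\frac{tS'}S\le S.$$

Indeed, $tS'/S$ increases with $t$, and its value at $1/2$ tends to $1$ as $K\to\infty$. For the upper bound, use $S'\le S^2$ when $t\le1$, and $tS'/S\le K\le S$ when $t\ge1$. It follows that $\theta/(AS^M)$ and $\lambda/(MtS'/S)$ are close to $1$. By the choice of $A$, (4.2) holds with room to spare.

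For $t\ge2$, uniformly as $K\to\infty$,

$$p(y(t))=A\,g(c_k)\,q(Re_\ell t)\,e^{-i\vartheta(t)}\frac{t^{KM}}{(t-1)^M}(1+o(1)),\qquad\frac{yp'(y)}{p(y)}=KM+O(1).$$

Again $\theta$ and $\lambda$ have arbitrarily small arguments. Condition (4.2) holds because $|\theta|$ grows exponentially in $K$.

Consequently, for all $t\ge1/2$, we have $T_p(z(t))\ne z(t)$ and

$$\left|\arg\frac{T_p(z(t))-z(t)}{z_k}-\beta_\ell\right|<\frac\beta2.\tag{4.5}$$

**Step 5: the enclosing curve.** In $N_g(\partial U)$, replace the parts outside $D$ by the arcs $\widetilde C_\ell$ followed by the tails. Lift the result by the inverse branches of $N_p$ near $\partial U$. By Lemma 3.4(b), this gives a closed curve $\Gamma^*$ as close to $\partial U$ as we wish. It winds once about $0$ and lies in $(1+\varepsilon)\mathbb D$. Let $W$ be the component of its complement containing $0$.

Consider first the part of $\Gamma^*$ other than the tails with $t>1/2$ and their endpoints. By Step 1 and (4.3), its image under $T_p$ is close to a compact set disjoint from $\overline U$. That compact set was fixed before the approximations were made. Hence the image lies in the unbounded component of $\mathbb C\setminus\Gamma^*$.

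Now take a tail point $z(t)$ with $t\ge1/2$. Suppose that $\beta_\ell>0$; the other case is symmetric. Use the coordinate $\hat z=(z-Z_k(\infty))/z_k$. By (4.1), our point has $\operatorname{Im}\hat z>0$. By (4.5), both $\operatorname{Re}\hat z$ and $\operatorname{Im}\hat z$ increase along the open ray from $z(t)$ through $T_p(z(t))$. This ray misses each part of $\Gamma^*$:

- Along the same tail, (4.1) shows that $\operatorname{Im}\hat z$ decreases as $\operatorname{Re}\hat z$ increases.
- On the other side of $c_k$, the part with $|y|\ge R_0$ has $\operatorname{Im}\hat z\le0$.
- The part corresponding to $\widetilde C_\ell\cap\{|y|\ge R_0\}$ has $|y|\le R/3$. By (4.1), $\operatorname{Re}\hat z$ is smaller there than at our point.
- The remainder is close to a compact subset of $\partial U\setminus\{c_k\}$ that does not depend on $R$. It therefore stays a fixed distance from $\Sigma_k$. The ray lies within $|z(t)-c_k|$ of $\Sigma_k$, and this is as small as we wish.

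Thus $T_p(z(t))$ also lies in the unbounded component.

We have shown that $T_p(z)\notin W$ on $\Gamma^*$, except possibly at the points $Z_k(\infty)$. By continuity it holds there too. Lemma 2.1 places the immediate basin in $W\subset(1+\varepsilon)\mathbb D$.

Finally, let $\tilde p\to p$ among polynomials of the same degree. Then $\tilde p/p\to1$ and $y\tilde p'/\tilde p-yp'/p\to0$ uniformly on the curves $y(t)$. The estimates above have room to spare, so they hold for $\tilde p$ as well. ∎

**Corollary 4.2** *Suppose that (1.6) holds, (1.7) fails and $|1-a|\le1$. For each $\varepsilon\in(0,1)$, some polynomial has a simple root at $0$ whose immediate basin $\mathcal A$ satisfies*

$$(1-\varepsilon)\mathbb D\subset\mathcal A\subset(1+\varepsilon)\mathbb D.$$

**Proof.** Apply Theorem 4.1 with $\varepsilon'\to0$. Uniformly for $0<|z|\le1-\varepsilon$, we get $y/z\to1-a$ and $(\theta,\sigma)\to(1-a,1)$. Hence $T_p(z)/z\to1-H(1-a,1)$, which has modulus less than one. ∎

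## 5 Convergence domains of two-step Newton method (1.3)

**Theorem 5.1** *For a method (1.5) satisfying (1.6), the following are equivalent.*

*(a) The immediate basin of every simple root of every complex polynomial is unbounded.*

*(b) $H$ is constant or $H=a(1+\theta/\sigma)$.*

*In particular, (1.3) is the only such method with property (a) that has order at least three at all simple roots.*

**Proof.** Theorem 4.1 shows that (a) implies (b). The converse is essentially classical [8, 11], and we include the argument.

A map and its second iterate have the same immediate basins. So it suffices to treat $N=z-hp/p'$ with $|1-h|<1$. Its finite fixed points are the roots of $p$. A root of multiplicity $k$ has multiplier $1-h/k$, so all of them are attracting.

Suppose the immediate basin $\mathcal A$ of a root $\alpha$ is bounded. The map $N:\mathcal A\to\mathcal A$ is proper. The forward orbits of its critical points, together with $\alpha$, form a countable compact set $Y$. Choose $x_1$ and $x_0=N(x_1)$ in $\mathcal A\setminus Y$. Choose a simply connected domain $\Omega$ containing both, with $\overline\Omega\subset\mathcal A\setminus Y$.

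Inductively, let $h_k:\Omega\to\mathcal A$ be the branch of $N^{-k}$ with $h_k(x_0)=x_k$, and put $x_{k+1}=h_k(x_1)$. Then $N(x_{k+1})=x_k$. Since $N^k\to\alpha$ uniformly on $\overline\Omega$, the sets $h_k(\Omega)$ and $h_l(\Omega)$ are disjoint when $|k-l|$ is large. Their areas therefore tend to zero. Hence $h_k'\to0$ locally uniformly, and $x_{k+1}-x_k\to0$.

A limit point of $(x_k)$ is thus a finite fixed point, and so it is attracting. Every small invariant disc about it contains some $x_k$, and hence contains $x_0$. So $x_0$ is a root, contrary to $x_0\in\mathcal A\setminus\{\alpha\}$.

For the last assertion, a relaxed Newton step has order at most two in general. Its second iterate has multiplier $(1-a)^2$ at simple roots, which vanishes only for $a=1$. ∎

**Remark 5.2** (a) The restriction to first derivatives matters. The polynomial $\tilde p=p\,(2p'^2-5pp'')$ has a simple root with $\tilde p''=0$ at every simple root of $p$. Newton's method for $\tilde p$ is therefore a third-order method for $p$ with unbounded immediate basins. It also attracts to the zeros of the second factor.

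(b) The construction gives no estimate for the degree of $p$. It bounds the immediate basin only, and says nothing about the other components of the basin.

## 6 Examples

**Example 1: Two-step Newton method (1.4).** Here $a=1$ and $H=1+\theta$. Theorem 4.1 gives polynomials with a bounded immediate basin, and they can be chosen with only simple roots. In particular, the conjecture of [2] is false. The same holds for the damped family $H=1+\delta\theta$ of [2], for every $\delta\ne0$.

**Example 2: Classical methods of orders three and four.** The methods below (see [10, 13]) satisfy (1.6) and $|1-a|\le1$, but not (1.7). By Corollary 4.2, each has immediate basins arbitrarily close to a disc.

| Method | Order | $a$ | $H(\theta,\sigma)$ |
|---|---|---|---|
| Newton–secant | 3 | $1$ | $1/(1-\theta)$ |
| Midpoint | 3 | $1/2$ | $1/\sigma$ |
| Trapezoidal | 3 | $1$ | $2/(1+\sigma)$ |
| Ostrowski | 4 | $1$ | $(1-\theta)/(1-2\theta)$ |
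| King, any parameter $c$ | 4 | $1$ | $1+\theta(1+c\theta)/(1+(c-2)\theta)$ |
| Jarratt | 4 | $2/3$ | $(3\sigma+1)/(6\sigma-2)$ |

**Example 3: Two relaxed Newton steps.** Take a relaxed step with parameter $a$, followed by one with parameter $h$, where $|1-a|<1$ and $|1-h|<1$. Then $H=a+h\theta/\sigma$. Each step, iterated alone, has only unbounded immediate basins at simple roots. By Theorem 5.1, the composition has this property if and only if $h=a$.
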